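# Jump-Diffusion Risk-Sensitive Asset Management: Non-Uniqueness in One-Factor Models and the Sharp Condition on Small Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis and Lleo state that the HJB equation of risk-sensitive asset management has a unique smooth solution when the factor jumps have bounded Lipschitz amplitude and finite variation at each state. We construct a sequence of one-factor models that satisfy all their assumptions and do not determine the law of the factor. Each has a unit Brownian part and bounded jump variance. For every bounded Lipschitz $\sigma\ge1$, these same models have Feller solutions converging to the diffusion $dY=\sigma(Y)dW$. In a one-asset market whose best instantaneous risk-adjusted return depends on the factor, it follows that far enough along the sequence different solutions have different value functions, and the HJB equation has no bounded classical solution. If the asset is also correlated with the factor and its excess return is bounded by one, a strategy that is asymptotically optimal for one solution loses a fixed amount under another. For these time-homogeneous one-factor models we identify the uniform moment conditions on the jumps that restore the theorem: they are exactly those stronger than the second moment near zero.

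## 1. Introduction

A risk-sensitive investor with risk aversion $\theta>0$ chooses a portfolio $h$ to maximize
$$J(h)=-\frac1\theta\ln\mathbf E\big[V_T^{-\theta}\big],$$
where $V_T$ is terminal wealth. Davis and Lleo [4] study this problem when returns depend on a jump-diffusion factor $X$ with jump amplitude $\xi(t,x,z)$ and Lévy measure $\nu$. Their main result (Theorem 3.8; we refer throughout to the arXiv version) says that the value function is the unique $C^{1,2}$ solution of the HJB partial integro-differential equation (PIDE). Following Pham [15] and Davis, Guo and Wu [3], they treat the nonlocal term as a source in a parabolic PDE.

Their hypotheses on $\xi$ have a particular form. The amplitude is Lipschitz *uniformly* in $z$, rather than in $L^2(\nu)$. Square integrability is presented as the minimal condition for the factor equation to be well posed, and $\int|\xi|\,d\nu<\infty$ is added at each state. They ask how much further the approach can be developed.

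We show that it stops at the second moment, and that what fails there is the determinacy of the model itself. A single factor equation can have one solution close to Brownian motion and others close to diffusions with any prescribed larger volatilities. The value and the nearly optimal portfolios follow the chosen solution. Our examples satisfy the assumptions of [4] as written, so its main theorem needs a further hypothesis. If the first-moment condition is instead read as uniform in the state, they show how far it can be weakened. In our one-factor class the exponent 1 can be raised to any $p<2$, but not to 2.

Known uniqueness results for non-degenerate jump-diffusions make the jumps a lower-order perturbation; see Komatsu [10] and Stroock [17]. On the line, Xiong, Zheng and Zhou [19] prove weak uniqueness for discontinuous coefficients under a uniform first-moment bound. The comparison principles of Barles and Imbert [1] and Davini and Ishii [2] use Lipschitz continuity in $L^2(\nu)$.

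The closest counterexamples we know are of two kinds. Nadirashvili [14] and Safonov [16] obtain non-uniqueness for uniformly elliptic diffusions with measurable coefficients in dimension at least three. This cannot happen for time-homogeneous diffusions on the line. Kallsen and Krühner [8] give one-dimensional examples with jumps, but these have no Brownian part away from one point. Like these authors, we obtain different solutions as limits of different regular approximations.

Our mechanism is a binary tree in which the jumps at a node are effective only when those at its two children are not. The even–odd alternation is that of the hard-core model on a tree (Kelly [9]). The use of two inputs to stop errors from accumulating comes from the theory of noisy logic gates (von Neumann [18], Evans and Pippenger [7]).

Section 2 describes the model and Section 3 states the results. Section 4 constructs the factor, and Section 5 treats the control problem. The Appendix contains the standard PDE facts that we need.

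## 2. Analytical Setting

Let $(W_1,W_2)$ be a Brownian motion. Let $N$ be an independent Poisson random measure with intensity $dt\,\nu(dz)$ on a Borel space $\mathbf Z$, and let $N_\pm$ be two further independent Poisson processes of rate one. A tilde denotes compensation.

### 2.1. Factor Dynamics

The scalar factor satisfies
$$dX_t=dW_1(t)+\int_{\mathbf Z}\xi(X_{t-},z)\,\tilde N(dt,dz).\tag{2.1}$$

**Assumption 1.** The function $\xi$ is bounded and measurable, $|\xi(x,z)-\xi(y,z)|\le K_\xi|x-y|$ for all $x,y,z$, and the jump variance $v(x):=\int\xi(x,z)^2\nu(dz)$ is bounded.

**Assumption 2.** $\int|\xi(x,z)|\,\nu(dz)<\infty$ for every $x$.

A *weak solution* is a filtered probability space carrying all the noises and an adapted càdlàg $X$ satisfying (2.1). Then $X$ is a martingale with $\langle X\rangle_t=\int_0^t(1+v(X_s))\,ds$. The associated operator is
$$Lf=\tfrac12f''+\mathcal If,\qquad \mathcal If(x)=\int\{f(x+\xi(x,z))-f(x)-\xi(x,z)f'(x)\}\,\nu(dz).$$
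Under Assumption 1, every càdlàg solution of the martingale problem for $L$ on $C_c^2(\mathbb R)$ has the law of a weak solution (Kurtz [12]).

### 2.2. Asset Market Dynamics

Fix $a_0,a\in C_b^2(\mathbb R)$ and $\rho\in[-1,1]$, and put $\hat a=a-a_0$. The money market account earns the rate $a_0(X_t)$. The risky asset satisfies
$$\frac{dS_t}{S_{t-}}=a(X_t)\,dt+\rho\,dW_1+\sqrt{1-\rho^2}\,dW_2+\tfrac12\big(d\tilde N_+-d\tilde N_-\big).$$
A strategy $h$ is *admissible* if it is càdlàg, adapted to the filtration of $(S,X)$, and takes values in $[-1,1]$. Stochastic integrals use its left limits.

Under Assumptions 1 and 2 this model satisfies Assumptions 1–5 of [4]. To see this, adjoin to $\mathbf Z$ two marks $\pm$ of mass one, on which $\xi=0$ and the price jump is $\gamma=\pm\frac12$. Put $\gamma=0$ elsewhere and compensate all jumps. Prices and factor never jump together, and the constraint set $[-1,1]$ lies inside the solvency region $(-2,2)$.

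### 2.3. Problem Formulation

Start from $X_t=x$ and unit wealth at time $t$. Define
$$g(x,h)=\tfrac12(\theta+1)h^2-a_0(x)-h\hat a(x)+\frac1\theta\sum_\pm\big[(1\pm h/2)^{-\theta}-1\big],\qquad Z_s=\theta\int_t^sg(X_r,h_r)\,dr .$$
Itô's formula gives $V_T^{-\theta}=\chi^h e^{Z_T}$, where $\chi^h$ is the terminal value of the Doléans exponential of
$$-\theta\int h\,\big(\rho\,dW_1+\sqrt{1-\rho^2}\,dW_2\big)+\sum_\pm\int\big[(1\pm h/2)^{-\theta}-1\big]\,d\tilde N_\pm .$$
Since $|h|\le1$, we have $\mathbf E\chi^h=1$ and
$$\mathbf E(\chi^h)^2+\mathbf E(\chi^h)^{-2}\le C(\theta,T).\tag{2.2}$$
As in Kuroda and Nagai [11] and in [4], set $d\mathbb P^h=\chi^h\,d\mathbb P$. Under $\mathbb P^h$ the factor acquires the drift $-\theta\rho h$, and $N$ keeps its intensity. For a given weak solution, the cost and the value function are
$$\tilde I(t,x,h)=\mathbf E^h e^{Z_T},\qquad\tilde\Phi(t,x)=\inf_h\tilde I(t,x,h).$$
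The optimal risk-sensitive criterion is $-\theta^{-1}\ln\tilde\Phi$. Since $g$ is bounded, so is $\tilde\Phi$.

Put $H(x,r,p)=\min_{|h|\le1}\{-\theta\rho hp+\theta g(x,h)r\}$. For $r>0$ the minimizer $\check h(x,r,p)$ is unique and continuous, because $g_{hh}\ge\theta+1$. Consider the equation
$$u_t+\tfrac12\sigma(x)^2u_{xx}+\mathcal Iu+H(x,u,u_x)=0,\qquad u(T,\cdot)=1.\tag{2.3}$$
For $\sigma\equiv1$ this is the HJB PIDE of [4]. For $\xi=0$ it is the HJB equation of a diffusion factor with volatility $\sigma$. By a *classical solution* we mean one that is bounded and continuous on $[0,T]\times\mathbb R$ and of class $C^{1,2}$ for $t<T$.

**Proposition 2.1.** *Let $\sigma\ge1$ be bounded and Lipschitz, and let Assumption 1 hold.*

1. *Equation (2.3) has at most one classical solution. It is positive, and $|\ln u(t,x)|\le\theta\|g\|_\infty(T-t)$.*
2. *Suppose that*
$$\lim_{\varepsilon\to0}\ \sup_x\int_{\{|\xi(x,z)|\le\varepsilon\}}\xi(x,z)^2\,\nu(dz)=0.\tag{2.4}$$
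*Then there is a classical solution with $u,u_t,u_x,u_{xx}$ bounded and uniformly continuous on $[0,T]\times\mathbb R$.*

The proof is in the Appendix. We write $u_\sigma$ for the solution with $\xi=0$, and $h_\sigma=\check h(x,u_\sigma,\partial_xu_\sigma)$ for the corresponding feedback.

## 3. Main Results

**Theorem 3.1.** *There is a sequence of jump structures $(\nu_n,\xi_n)$, $n\ge10$, on $\mathbf Z=\{0,1,2,\dots\}$ with the following properties.*

1. *Each satisfies Assumptions 1 and 2, with constants depending on $n$. The functions $\xi_n(\cdot,z)$ are smooth and $0\le\xi_n\le n^{-2}$. For each $x$, at most one $z$ has $\xi_n(x,z)\ne0$.*
2. *For every bounded Lipschitz $\sigma:\mathbb R\to[1,\infty)$ and every $n$, there is a Feller process $X^{n,\sigma}$ that is a weak solution of the $n$-th equation (2.1) from every starting point.*
3. *From every starting point, $X^{n,\sigma}$ converges in law as $n\to\infty$ to the solution of $dY=\sigma(Y)\,dW$.*

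The equations do not depend on $\sigma$. So, given finitely many such volatilities, one equation has solutions as close as we please to each of them. The restriction $\sigma\ge1$ reflects the fact that $\langle X\rangle_t-t$ is nondecreasing.

Let $\tilde I^{n,\sigma}$ and $\tilde\Phi^{n,\sigma}$ be the cost and value under a weak solution with factor $X^{n,\sigma}$. Call a sequence of admissible strategies $h^{(n)}$ *asymptotically optimal* if $\tilde I^{n,\sigma}(t,x,h^{(n)})-\tilde\Phi^{n,\sigma}(t,x)\to0$.

**Theorem 3.2.** *Fix a market as in Section 2.2, a bounded Lipschitz $\sigma\ge1$ and $(t,x)\in[0,T)\times\mathbb R$. Then $\tilde\Phi^{n,\sigma}(t,x)\to u_\sigma(t,x)$. A sequence $h^{(n)}$ is asymptotically optimal if and only if*
$$\mathbf E\int_t^T\big|h^{(n)}_s-h_\sigma(s,X^{n,\sigma}_s)\big|^2ds\to0 .$$

In the next statement, the indices 1 and 2 refer to $\sigma\equiv1$ and $\sigma\equiv2$.

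**Corollary 3.3.** *Suppose that $x\mapsto\min_{|h|\le1}g(x,h)$ is not constant.*

1. *For all large $n$ we have $\tilde\Phi^{n,1}\neq\tilde\Phi^{n,2}$, and the HJB PIDE of the $n$-th model has no classical solution.*
2. *Suppose also that $\rho\ne0$ and $|\hat a|\le1$. From any $(t,x)$ with $t<T$, the feedback $h_1$ is asymptotically optimal for $X^{n,1}$, whereas*
$$\liminf_n\big[\tilde I^{n,2}(t,x,h_1)-\tilde\Phi^{n,2}(t,x)\big]>0 .$$

The market $a_0=0$, $a(x)=\sin x$, $\rho=\frac12$ meets all these conditions. Value functions are bounded, so the first part contradicts the conclusion of [4, Theorem 3.8] whichever solution of the factor equation is used.

The last result locates the threshold. Let $\varphi(0)=0$, and let $\varphi(s)/s^2$ be positive and nonincreasing on $(0,\infty)$. Consider the condition
$$\sup_x\int\varphi(|\xi(x,z)|)\,\nu(dz)<\infty.\tag{3.1}$$

**Theorem 3.4.** *Consider the models of Section 2.*

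1. *Suppose $\varphi(s)/s^2\to\infty$ as $s\to0$. Under Assumption 1 and (3.1), weak solutions exist and the HJB PIDE has a unique classical solution $u$. It is the value function under every weak solution, and the feedback $\check h(x,u,u_x)$ is optimal. Assumption 2 is not needed.*
2. *Suppose $\varphi(s)/s^2$ is bounded. Then the models of Theorem 3.1 satisfy (3.1), and the conclusion of part 1 fails for large $n$ in every market covered by Corollary 3.3.*

Part 1 is a routine perturbation argument, included to show that the examples are sharp.

## 4. Construction of the Factor Process

This section proves Theorem 3.1 in five steps.

*Step 1: Valves.* We place the jumps on short intervals indexed by the nodes of binary trees. On such an interval the compensator is a strong leftward drift, and rightward passage is mainly by a long jump. The region just to the right of a working valve is therefore seldom visited.

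*Step 2: Shadows.* For trees of finite depth, an exact identity for the occupation density quantifies this effect.

*Step 3: Alternation.* Each valve lies in the shadows of its two children. It works when neither child works and is disabled when both do. The state of a root thus depends on the parity of the depth, however large.

*Step 4: Prescribing the volatility.* Choosing the parity tree by tree produces the desired quadratic variation.

*Step 5: Infinite depth.* Whatever the parities, the limits solve the same equation.

### 4.1. Valves

Fix $n\ge10$ and put
$$\delta=n^{-2},\qquad r_k=\delta^{6k+7}\quad(k\ge-1).$$
Thus $r_{-1}=\delta$ and $r_{k+1}=\delta^6r_k$. Divide the line into cells $\mathcal C_j=(j\delta^4,(j+1)\delta^4)$, $j\in\mathbb Z$. Each $j$ is the root, of depth 0, of an infinite binary tree, and $x_j$ is the midpoint of $\mathcal C_j$.

A node $\alpha$ of depth $k$ has children $\alpha1$ and $\alpha2$. We write $\beta\succeq\alpha$ if $\beta$ is $\alpha$ or a descendant of $\alpha$. Define
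$$x_{\alpha1}=x_\alpha-2r_{k+1},\qquad x_{\alpha2}=x_\alpha,\qquad e_\alpha=x_\alpha+2r_{k+1},$$
and
$$B_\alpha=(x_\alpha-r_k,x_\alpha+r_k),\quad B'_\alpha=(e_\alpha-r_{k+1},e_\alpha+r_{k+1}),\quad I_\alpha=[e_\alpha-r_{k+2},e_\alpha+r_{k+2}].$$
The intervals $B_{\alpha1},B_{\alpha2},B'_\alpha$ are disjoint. They lie in this order inside $K_\alpha=[x_\alpha-3r_{k+1},x_\alpha+3r_{k+1}]\subset B_\alpha$. We call $I_\alpha$ the *valve* of $\alpha$. The valves meeting $B_\alpha$ are those with $\beta\succeq\alpha$, and the only valve meeting $B_\alpha'$ is $I_\alpha$.

Choose $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le\frac12$ and $\int\psi=\frac12$. For $\alpha$ of depth $k$ put
$$\xi_\alpha(x)=r_{k-1}\,\psi\Big(\frac{x-e_\alpha}{r_{k+2}}\Big),\qquad\lambda_k=\frac{\delta^{-2}}{r_{k-1}r_{k+2}},\qquad\text{so that}\quad2\lambda_k\int\xi_\alpha\,dx=\delta^{-2}.\tag{4.1}$$
Set $\nu_n(\{k\})=\lambda_k$, and let $\xi_n(\cdot,k)$ be the sum of the $\xi_\alpha$ of depth $k$. The valves are disjoint, so
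$$0\le\xi_n\le\delta/2,\qquad|\partial_x\xi_n|\le\delta^{-18}\|\psi'\|_\infty,\qquad v\le\delta^{-20}.$$
This proves part 1 of Theorem 3.1.

A *truncation* assigns a depth $d_j\ge0$ to each tree, with $\sup_jd_j<\infty$. The nodes of tree $j$ of depth at most $d_j$ are *active*, and we replace $\xi_\alpha$ by zero at all other nodes. The truncated equation has bounded Lipschitz coefficients and finitely many Poisson processes. It therefore has a unique solution, which is a Feller process. In Sections 4.2–4.4, $X$ and $v$ refer to a truncation.

### 4.2. Shadows

Let $U$ be a bounded open interval with integer endpoints. Start $X$ at $y\in U$, and let $\tau$ be its exit time from $U$. Then
$$\mathbf E_y\tau\le\mathbf E_y\langle X\rangle_\tau\le(|U|+1)^2 .$$
Put $G(z)=\mathbf E_y|X_\tau-z|-|y-z|$. This function is 2-Lipschitz, has compact support, and satisfies $0\le G\le|U|+1$. It is concave on $U$, because $X_\tau\notin U$ makes the first term affine there.

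**Lemma 4.1.** *The measure $\mu=\mathbf E_y\int_0^\tau1_{\{X_s\in\cdot\}}ds$ has a continuous density $p\ge0$, and*
$$G=p+\sum_\alpha S_\alpha,\qquad S_\alpha(z)=2\lambda_k\int_{x<z}(x+\xi_\alpha(x)-z)^+p(x)\,dx,\tag{4.2}$$
*where $k$ is the depth of $\alpha$.*

*Proof.* For $\phi\in C_c(\mathbb R)$, let $f(x)=\int|x-z|\phi(z)\,dz$, so that $f''=2\phi$. Taylor's formula gives
$$f(x+\xi)-f(x)-\xi f'(x)=2\int_x^{x+\xi}(x+\xi-z)\phi(z)\,dz .$$
Dynkin's formula now reads $\int G\phi=\int\phi\,d\mu+\sum_\alpha\int S_\alpha\phi$, with $\mu(dx)$ in place of $p(x)\,dx$ in $S_\alpha$. Only finitely many terms are nonzero. Hence $\mu$ has density $G-\sum S_\alpha$. In particular it has no atoms, so each $S_\alpha$ is continuous. ∎

We call $S_\alpha$ the *shadow* of $\alpha$. It is nonnegative, vanishes to the left of $I_\alpha$, and is convex to the right of $I_\alpha$. If $\beta$ is a strict descendant of a node $\alpha$ of depth $k$, then $I_\beta\subset K_\alpha$ and $\xi_\beta\le r_k/2$. Thus
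$$S_\beta=0\ \text{ outside }B_\alpha\qquad(\beta\succeq\alpha,\ \beta\ne\alpha).\tag{4.3}$$

From now on we consider nodes whose cell lies in $U$. Define
$$R_\alpha=p+\sum_{\beta\succeq\alpha}S_\beta,\qquad Q_\alpha=p+S_\alpha,$$
and the numbers
$$P_\alpha=R_\alpha(x_\alpha),\qquad q_\alpha=Q_\alpha(e_\alpha),\qquad m_\alpha=2\lambda_k\int\xi_\alpha\,p\,dx .$$
By (4.2), $R_\alpha$ equals $G$ minus the shadows of valves that do not meet $B_\alpha$. It is therefore **nonnegative and concave on $B_\alpha$**. For the same reason $Q_\alpha$ is nonnegative and concave on $B'_\alpha$, and for a root, $R_j$ is nonnegative and concave on all of $\mathcal C_j$.

If $F\ge0$ is concave on $(c-r,c+r)$, then
$$|F(z)-F(c)|\le F(c)\,\frac{|z-c|}{r},\qquad\int_{c-s}^{c+s}F\le2sF(c)\quad(s\le r).\tag{4.4}$$
Indeed, the chord to an endpoint gives the lower bound on $F(z)$. The other two bounds follow from $F(z)+F(2c-z)\le2F(c)$.

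**Lemma 4.2.** *Let $\alpha$ be active, of depth $k$. Then*
$$2\lambda_k\int_{I_\alpha}p\le\frac{4\delta^{-2}q_\alpha}{r_{k-1}},\tag{4.5}$$
$$0\le m_\alpha-S_\alpha(z)\le28\delta^4q_\alpha\qquad\text{for }\max I_\alpha\le z\le e_\alpha+6r_k,\tag{4.6}$$
$$(1-2\delta^2)\,q_\alpha\le m_\alpha\le2q_\alpha .\tag{4.7}$$

*Proof.* Since $p\le Q_\alpha$, (4.4) gives $\int_{I_\alpha}p\le2r_{k+2}q_\alpha$, which is (4.5). For $x\in I_\alpha$ and $z$ as in (4.6),
$$0\le\xi_\alpha(x)-(x+\xi_\alpha(x)-z)^+\le z-x\le7r_k .$$
Integrating and using (4.5) gives (4.6).

By (4.4), $|Q_\alpha-q_\alpha|\le\delta^6q_\alpha$ on $I_\alpha$. Taking $z=\max I_\alpha$ in (4.6) and using $S_\alpha\le Q_\alpha$ gives $m_\alpha\le2q_\alpha$.

Finally, $S_\alpha\le m_\alpha$ everywhere, so $p\ge(1-\delta^6)q_\alpha-m_\alpha$ on $I_\alpha$. By (4.1),
$$m_\alpha\ge\delta^{-2}\big((1-\delta^6)q_\alpha-m_\alpha\big),$$
which gives the lower bound in (4.7). ∎

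### 4.3. Alternation

Call a node $\alpha$

- *on* if $m_\alpha\ge(1-3\delta^2)P_\alpha$;
- *off* if $m_\alpha\le300\,\delta^4P_\alpha$.

Inactive nodes have $m_\alpha=0$ and are off.

**Lemma 4.3.** *Let $\alpha$ be active. If both its children are off, then $\alpha$ is on. If both are on, then $\alpha$ is off.*

*Proof.* Write $P=P_\alpha$. Shadows vanish to the left of their valves, so (4.3) gives
$$\begin{aligned}P_{\alpha1}&=R_\alpha(x_{\alpha1}),\\ P_{\alpha2}&=R_\alpha(x_{\alpha2})-S_{\alpha1}(x_{\alpha2}),\\ q_\alpha&=R_\alpha(e_\alpha)-S_{\alpha1}(e_\alpha)-S_{\alpha2}(e_\alpha).\end{aligned}$$
By (4.4), $|R_\alpha-P|\le3\delta^6P$ on $K_\alpha$. For each child $\beta$, both $P_\beta$ and $q_\beta$ are bounded by values of $R_\alpha$ on $K_\alpha$, hence by $2P$. By (4.6) applied to $\beta$, we have $0\le m_\beta-S_\beta\le56\delta^4P$ on the part of $K_\alpha$ to the right of $I_\beta$. Consequently each of
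$$|P_{\alpha1}-P|,\qquad|P_{\alpha2}-(P_{\alpha1}-m_{\alpha1})|,\qquad|q_\alpha-(P_{\alpha2}-m_{\alpha2})|\tag{4.8}$$
is at most $120\delta^4P$. Recall that $\delta\le1/100$.

If both children are off, then $m_{\alpha1},m_{\alpha2}\le600\delta^4P$, so $q_\alpha\ge(1-1560\delta^4)P$. By (4.7), $m_\alpha\ge(1-3\delta^2)P$.

If both are on, then
$$P_{\alpha2}\le3\delta^2P_{\alpha1}+120\delta^4P\le4\delta^2P,\qquad q_\alpha\le3\delta^2P_{\alpha2}+120\delta^4P\le132\delta^4P .$$
By (4.7), $m_\alpha\le264\delta^4P$. ∎

The last display is the reason for having two children. Each lets through a fraction of order $\delta^2$, but in series they let through only order $\delta^4$. Errors therefore do not grow from one level to the next.

By induction from the deepest active level, **the root $j$ is on if $d_j$ is even and off if $d_j$ is odd**.

**Lemma 4.4.** *For every cell $\mathcal C_j\subset U$,*
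$$\int_{\mathcal C_j}p\le400\,\delta\int_{\mathcal C_j}vp\quad\text{if $d_j$ is even},\qquad\int_{\mathcal C_j}vp\le400\,\delta\int_{\mathcal C_j}p\quad\text{if $d_j$ is odd}.$$

*Proof.* We have $p\le R_j$ on $\mathcal C_j$, with equality to the left of $B_j$. So (4.4) gives
$$\tfrac15\delta^4P_j\le\int_{\mathcal C_j}p\le\delta^4P_j .$$
If $P_j=0$ there is nothing to prove. Note also that $\int S_\alpha=\lambda_k\int\xi_\alpha^2p$, so that $\int_{\mathcal C_j}vp=\sum_{\alpha\succeq j}\int S_\alpha$.

If the root is on, then $m_j\ge P_j/2$. The Cauchy–Schwarz inequality, (4.5) and $q_j\le2P_j$ give
$$\int S_j\ge\frac{m_j^2}{4\lambda_0\int_{I_j}p}\ge\frac{P_j^2/4}{16\,\delta^{-3}P_j}=\frac{\delta^3P_j}{64}.$$

If the root is off, then $\xi_j\le\delta/2$ gives $\int S_j\le\delta m_j/4\le75\delta^5P_j$. By (4.3) and (4.4), the other shadows of the tree contribute at most $\int_{B_j}R_j\le2\delta^7P_j$. Both claims follow. ∎

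### 4.4. Prescribing the Volatility

Fix a bounded Lipschitz $\sigma\ge1$. The block $[i/n,(i+1)/n]$ consists of $n^7$ cells. Select the first $\lfloor n^7\sigma(i/n)^{-2}\rfloor$ of them, and let $O$ be the union of all selected cells.

For $\ell\ge1$, the *$\ell$-th truncation* has $d_j=2\ell+1$ on the selected cells and $d_j=2\ell$ on the others. Put
$$A_t=\langle X\rangle_t-\int_0^t\sigma(X_s)^2ds=\int_0^t(1+v-\sigma^2)(X_s)\,ds .$$

**Proposition 4.5.** *Let $T>0$ and $\kappa=\|\sigma\|_\infty^2T+1$. For every integer $M\ge1$ there is $C=C(M,\sigma)$ such that, for all $n$, $\ell$, $x$ and $\varepsilon\in(0,1)$,*
$$\mathbb P_x\Big(\sup_{t\le T}|A_t|>\varepsilon\Big)\le\frac{\kappa}{M^2}+\frac{C}{n\varepsilon^2}.\tag{4.9}$$

*Proof.* Take $U=(\lfloor x\rfloor-M,\lfloor x\rfloor+M+1)$. Implied constants below depend only on $M$ and $\sigma$. We first prove that
$$\Psi(y):=\mathbf E_yA_\tau=O(1/n)\quad\text{uniformly in }y\in U.\tag{4.10}$$

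Let $\pi=(1+v)p$. By (4.2), $G$ is obtained from $\pi$ by moving mass to the right by at most $\delta$. Hence $\int\pi=\int G=O(1)$ and
$$0\le\int_{-\infty}^z(\pi-G)\le\delta\|G\|_\infty\qquad\text{for all }z.\tag{4.11}$$
Lemma 4.4 gives $\|p-1_O\pi\|_{L^1}\le400\delta\int\pi$. Therefore
$$\Psi(y)=\int\pi-\int\sigma^2p=\int_U(1-\sigma^21_O)\,\pi+O(\delta).$$

The function $(1-\sigma^21_O)1_U$ has total variation $O(n)$. By (4.11) and integration by parts, replacing $\pi$ by $G$ costs $O(n\delta)=O(1/n)$. What remains is
$$\int_UG\sigma^2\,(\sigma^{-2}-1_O).$$
The integral of $\sigma^{-2}-1_O$ over each block is $O(n^{-2})$, so its primitive on $U$ is $O(1/n)$. Since $G\sigma^2$ is bounded and Lipschitz, a second integration by parts proves (4.10).

The total variation of $A$ up to $\tau$ has expectation $O(1)$. By the Markov property,
$$\mathbf E_xA_\tau^2=2\,\mathbf E_x\int_0^\tau\Psi(X_s)\,dA_s=O(1/n).$$
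Extend $\Psi$ by zero outside $U$. Then $A_{t\wedge\tau}+\Psi(X_{t\wedge\tau})=\mathbf E_x[A_\tau\mid\mathcal F_t]$, and Doob's inequality gives $\mathbf E_x\sup_{t\le\tau}A_t^2=O(1/n)$.

It remains to bound the event on which $\tau\le T$ and $\sup_{t\le\tau}|A_t|\le\varepsilon$. On this event $X$ moves a distance at least $M$ before $\langle X\rangle$ reaches $\kappa$. By Doob's inequality this has probability at most $\kappa/M^2$. ∎

### 4.5. Infinite Depth

Now fix $n$ as well. Write $X^\ell$, $L_\ell$, $v_\ell$ and $\mathcal P^\ell_t$ for the process, operator, jump variance and semigroup of the $\ell$-th truncation. The symbols $L$ and $v$ again refer to the full equation.

**Proposition 4.6.** *Along a subsequence, $X^\ell$ converges in law from every starting point to a Feller process $X=X^{n,\sigma}$. This process is a weak solution of the full equation and satisfies (4.9).*

*Proof.* **Compactness.** Let $y<x$, and let $\tau_y$ be the first time that $X^\ell\le y$. There are no negative jumps, so $X^\ell=y$ at that time. By convexity, $L_\ell e^{-x}\ge\frac12e^{-x}$. Hence $\exp(-t/2-X^\ell_t+y)$, stopped at $\tau_y$, is a bounded submartingale. It follows that
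$$\mathbf E_xe^{-\tau_y/2}\ge e^{-(x-y)},\qquad\text{and so}\qquad\mathbf E_x(\tau_y\wedge T)\le C_T(x-y).$$

For $f\in C_c^2$, the norms $\|L_\ell f\|_\infty$ are bounded in $\ell$. Dynkin's formula and the strong Markov property give
$$|\mathcal P^\ell_tf-\mathcal P_s^\ell f|\le\|L_\ell f\|_\infty|t-s|,$$
$$|\mathcal P^\ell_tf(x)-\mathcal P^\ell_tf(y)|\le|f(x)-f(y)|+2\|L_\ell f\|_\infty\mathbf E_x(\tau_y\wedge t).$$
Moreover $\mathbf E_x|X^\ell_t-x|^2\le(1+\delta^{-20})t$. So $\mathcal P_t^\ell f$ vanishes at infinity uniformly in $\ell$ and $t\le T$, and no mass is lost in the limit.

By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence of $\mathcal P^\ell_t$ converges strongly on $C_0(\mathbb R)$ to a conservative Feller semigroup. Strong convergence of Feller semigroups implies convergence in law of the processes [6, Theorem 4.2.5].

**Identification.** Let $E_k$ be the union of the $B_\alpha$ of depth $k$. This open set contains all valves of depth at least $k$, and it meets each cell in measure $2^{k+1}r_k\to0$. By Lemma 4.1, $p\le|U|+1$. By Doob's inequality, $\mathbb P_x(\tau\le T)$ is small uniformly in $\ell$ when $U$ is a large interval around $x$. Therefore
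$$\lim_{k\to\infty}\ \sup_\ell\ \mathbf E_x\int_0^T1_{E_k}(X^\ell_s)\,ds=0 .$$
Since $E_k$ is open, lower semicontinuity gives the same conclusion for $X$.

For $2\ell\ge k$, the functions $L_\ell f$ and $Lf$ agree outside $E_k$ with one continuous function, obtained by keeping only the valves of depth less than $k$. All these functions are bounded uniformly in $k$ and $\ell$. The same holds for $v_\ell$ and $v$. Hence
$$\Big(X^\ell,\int_0^\cdot L_\ell f(X^\ell_s)\,ds,\int_0^\cdot v_\ell(X^\ell_s)\,ds\Big)\Rightarrow\Big(X,\int_0^\cdot Lf(X_s)\,ds,\int_0^\cdot v(X_s)\,ds\Big).$$
So $X$ solves the martingale problem for $L$, and is a weak solution by [12]. The bound (4.9) concerns an open set of paths of $A$, and passes to the limit. ∎

*Proof of Theorem 3.1.* Only part 3 remains. By (4.9), for every $T$,
$$\sup_{t\le T}\Big|\langle X^{n,\sigma}\rangle_t-\int_0^t\sigma(X^{n,\sigma}_s)^2ds\Big|\to0\quad\text{in probability, uniformly in the starting point.}\tag{4.12}$$
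The martingales $X^{n,\sigma}$ have jumps at most $n^{-2}$ and continuous brackets, and $dY=\sigma(Y)dW$ is well posed. Under these conditions, (4.12) implies $X^{n,\sigma}\Rightarrow Y$ by the diffusion approximation theorem [6, Theorem 7.4.1]. ∎

We record one more consequence. For large $n$, (4.12) gives $\mathbb P_x(\langle X^{n,\sigma}\rangle_T\ge\kappa)\le\frac12$ for all $x$. Apply the strong Markov property at the times when the bracket reaches $\kappa,2\kappa,\dots$ to obtain
$$\mathbb P_x\big(\langle X^{n,\sigma}\rangle_T\ge k\kappa\big)\le2^{-k},\qquad k\ge1.\tag{4.13}$$

## 5. Identifying the Value and the Optimal Strategy

For a positive $C^{1,2}$ function $u$, define the Hamiltonian gap
$$\Gamma^u(s,x,h)=-\theta\rho hu_x+\theta g(x,h)u-H(x,u,u_x)\ge0 .$$
By Itô's formula, for any weak solution and admissible $h$, the process
$$e^{Z_s}u(s,X_s)-\int_t^se^{Z_r}\big\{u_t+Lu+H(\cdot,u,u_x)+\Gamma^u(\cdot,h_r)\big\}(r,X_r)\,dr\tag{5.1}$$
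is a $\mathbb P^h$-local martingale.

**Lemma 5.1.** *Under Assumption 1, a classical solution $u$ of the HJB PIDE equals the value function under every weak solution. If $u_x$ is continuous up to time $T$, the feedback $\check h(x,u,u_x)$ is optimal.*

*Proof.* By Proposition 2.1, $u$ is positive. By (5.1), $e^{Z_s}u(s,X_s)$ is a bounded $\mathbb P^h$-submartingale on $[t,T)$, with limit $e^{Z_T}$. Hence $\tilde I(t,x,h)\ge u(t,x)$.

Now use the feedback $\check h(X,u,u_x)$ before time $T-\varepsilon$, and $h=0$ afterwards. This strategy is admissible, and the submartingale is a martingale up to $T-\varepsilon$. Since $\ln u(T-\varepsilon,\cdot)=O(\varepsilon)$, its cost is $u(t,x)+O(\varepsilon)$. If $u_x$ is continuous up to $T$, we may take $\varepsilon=0$. ∎

*Proof of Theorem 3.2.* By time homogeneity we may take $t=0$. Write $u=u_\sigma$ and $X=X^{n,\sigma}$, and let $\omega$ be a bounded nondecreasing modulus of continuity for $u_{xx}$ on $[0,T]\times\mathbb R$. Taylor's formula gives
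$$\big|Lu-\tfrac12(1+v)u_{xx}\big|\le\omega(\delta)\,v .$$
The equation for $u_\sigma$ then yields
$$\big|u_t+Lu+H(\cdot,u,u_x)-\tfrac12(1+v-\sigma^2)u_{xx}\big|\le\omega(\delta)\,v .$$

Put $\Theta_s=\int_0^su_{xx}(r,X_r)\,dA_r$. For fixed $n$ the process (5.1) is bounded, hence a martingale. Since $e^Z$ has a bounded time derivative, integration by parts gives $|\int_0^Te^Z\,d\Theta|\le C\sup_s|\Theta_s|$. Using (2.2), we obtain
$$\Big|\tilde I^{n,\sigma}(0,x,h)-u(0,x)-\mathbf E^h\!\int_0^Te^{Z_s}\Gamma^u(s,X_s,h_s)\,ds\Big|\le C\Big\|\sup_{s\le T}|\Theta_s|+\omega(\delta)\langle X\rangle_T\Big\|_{L^2(\mathbb P)},\tag{5.2}$$
with $C$ independent of $n$ and $h$.

We claim that the right side tends to zero. Divide $[0,T]$ into $m$ equal intervals, and let $o_m$ be the largest oscillation of $X$ on one of them. Freezing $u_{xx}$ on each interval gives
$$\sup_{s\le T}|\Theta_s|\le2m\|u_{xx}\|_\infty\sup_{s\le T}|A_s|+\omega(T/m+o_m)\big(\langle X\rangle_T+\kappa\big).$$
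Let $n\to\infty$ and then $m\to\infty$. The first term tends to zero in probability by (4.12). The second does so by (4.13) and the convergence of $X$ to a continuous process. Finally, $\sup|\Theta|\le\|u_{xx}\|_\infty(\langle X\rangle_T+\kappa)$, so (4.13) upgrades the convergence to $L^2$. This proves the claim.

The function $u$ is bounded away from zero, $u_x$ is bounded, and $g_{hh}\ge\theta+1$. Hence there are constants $c,C>0$ with
$$c\,|h-h_\sigma(s,x)|^2\le\Gamma^u(s,x,h)\le C\,|h-h_\sigma(s,x)|.$$
The feedback $h_\sigma$ is admissible, so (5.2) gives $\tilde\Phi^{n,\sigma}(0,x)\to u(0,x)$. It also shows that $h^{(n)}$ is asymptotically optimal exactly when
$$\mathbf E^{h^{(n)}}\int_0^T|h_s^{(n)}-h_\sigma(s,X_s)|^2ds\to0 .$$
The integral is bounded, so by (2.2) we may replace $\mathbf E^{h^{(n)}}$ by $\mathbf E$. ∎

*Proof of Corollary 3.3.* We first show that there is no strip $[t_0,T]\times\mathbb R$, with $t_0<T$, on which $u_2=k(t)u_1$. Suppose there were. The Hamiltonian is positively homogeneous in $(r,p)$, so the two equations give
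$$k'u_1+\tfrac32k\,\partial_{xx}u_1=0 .$$
Since $u_1>0$, each function $u_1(t,\cdot)$ is convex or concave. Being bounded, it is constant. The equation for $u_1$ then makes $\min_hg(x,h)$ constant, contrary to assumption.

In particular, $u_1\ne u_2$ at some point. By Theorem 3.2, $\tilde\Phi^{n,1}\ne\tilde\Phi^{n,2}$ there for all large $n$. By Lemma 5.1, a classical solution would equal both. This proves part 1.

For part 2, note that $\partial_x\ln u_\sigma\to0$ uniformly as $t\to T$. Near $T$ we therefore have $|\hat a+\rho\,\partial_x\ln u_\sigma|<1+\theta$ for $\sigma=1,2$. The minimizer is then interior to $[-1,1]$ and satisfies
$$g_h(x,h_\sigma)=\rho\,\partial_x\ln u_\sigma .$$
If $h_1=h_2$ on a strip ending at $T$, then $u_2/u_1$ depends only on time near $T$, which we have excluded. Hence, by Theorem 3.1,
$$\mathbf E\int_t^T|h_1-h_2|^2(s,X_s^{n,2})\,ds\to\mathbf E\int_t^T|h_1-h_2|^2(s,x+2W_{s-t})\,ds>0 .$$
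The characterization in Theorem 3.2 holds along subsequences as well, and part 2 follows. ∎

*Proof of Theorem 3.4.* In case 1, monotonicity of $\varphi(s)/s^2$ bounds the integral in (2.4) by $C\varepsilon^2/\varphi(\varepsilon)$, which tends to zero. Proposition 2.1 and Lemma 5.1 give the classical solution, its identification with the value, and the optimal feedback.

The Appendix shows that $\mathcal I$ maps the functions $\sin(\eta x)$ and $\cos(\eta x)$ to continuous functions, so $L$ has a continuous symbol. A continuous symbol with bounded drift and bounded second moments admits a solution of the martingale problem [8, Theorem 2.7]. Thus weak solutions exist.

In case 2 we have $\varphi(s)\le Cs^2$, so (3.1) follows from the boundedness of $v$. Corollary 3.3 completes the proof. ∎

## 6. Conclusion

A uniformly Lipschitz jump amplitude with bounded variance does not define a factor model. This remains true with one factor, a unit Brownian part, and a single possible jump size at each state. The equation leaves open the volatility of the factor, and with it the value and the hedging component of the portfolio.

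The examples affect the argument of [4] in two places. The factor equation is not well posed. Also, the drift $\int\xi\,d\nu$, which is treated as bounded and Lipschitz when the PIDE is rewritten as a PDE, is here finite at every point but not locally bounded.

For the models of Section 2, any uniform moment bound stronger than the second repairs the theorem. We do not claim this threshold for several factors or for time-dependent jumps. Our examples also use large values of $K_\xi$ and $\sup v$. We have not determined how small either can be, or whether non-uniqueness is possible when $x\mapsto x+\xi(x,z)$ is nondecreasing.

## Appendix A. Proof of Proposition 2.1

**Step 1: Maximum principle.** For bounded functions $b$ and $c$, let
$$\mathcal Mw=w_t+\tfrac12\sigma^2w_{xx}+\mathcal Iw+bw_x+cw .$$
Suppose that $w$ is bounded and continuous, $C^{1,2}$ for $t<T$, and satisfies $\mathcal Mw\le0$ and $w(T,\cdot)\ge0$. We claim that $w\ge0$.

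After multiplying $w$ by an exponential in time, we may assume $c<0$ and $\mathcal M(1+x^2)<0$. Here we use that $\mathcal I(x^2)=v$ is bounded. At a negative minimum of $w+\varepsilon(1+x^2)$, the operator $\mathcal M$ applied to this function would be positive, which is impossible. Letting $\varepsilon\to0$ proves the claim.

Given a classical solution $u$, choose at each point a minimizer $h$ in $H(x,u,u_x)$, and set $b=-\theta\rho h$ and $c=\theta g(x,h)$. Then $\mathcal Mu=0$, and $\mathcal Mu'\ge0$ for any other classical solution $u'$. So $u\ge u'$, and symmetry gives uniqueness. Comparison with $\exp(\pm\theta\|g\|_\infty(T-t))$ gives the bounds.

**Step 2: The jump term.** Let $BUC^k$ be the space of functions whose derivatives up to order $k$ are bounded and uniformly continuous. Take a Lipschitz $\zeta:[0,\infty)\to[0,1]$ equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. For $f\in BUC^2$, split the integrand of $\mathcal If$ using the weights $\zeta(|\xi|/\varepsilon)$ and $1-\zeta(|\xi|/\varepsilon)$.

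In the first part, the integrand is uniformly continuous in $x$, uniformly in $z$. For each $x$ it vanishes outside a set of $\nu$-measure at most $\varepsilon^{-2}\sup v$. This part therefore lies in $BUC^0$ and is bounded by $C_\varepsilon\|f\|_{C^1}$.

By (2.4), the second part is at most $o(1)\|f''\|_\infty$ as $\varepsilon\to0$. Thus $\mathcal I$ maps $BUC^2$ into $BUC^0$. By interpolation, it has relative bound zero with respect to the second derivative.

**Step 3: Existence.** The operator $\frac12\sigma^2\partial_x^2$ with domain $BUC^2$ generates a strongly continuous analytic semigroup on $BUC^0$ [13, §3.1]. Perturbations of relative bound zero preserve this property [5, Theorem III.2.10]. Hence $\mathcal A=\frac12\sigma^2\partial_x^2+\mathcal I$ is such a generator, with the same domain.

We use the following standard result [13, Chapter 7]. Let $\mathcal A$ generate a strongly continuous analytic semigroup on $E$. Let $D(\mathcal A)\subset E_1\subset E$ be a Banach space with $\|f\|_{E_1}^2\le C\|f\|_E\|f\|_{D(\mathcal A)}$, and let $F:E_1\to E$ be globally Lipschitz. Then, for initial data in $D(\mathcal A)$, the equation $w'=\mathcal Aw+F(w)$ has a solution in $C^1([0,T];E)\cap C([0,T];D(\mathcal A))$.

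Apply this with $E=BUC^0$, $E_1=BUC^1$, $F(w)=H(\cdot,w,w_x)$ and initial datum 1. Reversing time gives the required solution. ∎
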